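# Sharp constants for the loss of robustness in quaternion matrix completion

Claude

*Autonomous unpublished manuscript*

**Summary**

We compare robust quaternion matrix completion with its real counterpart on an arbitrary fixed pattern of missing and corrupted entries. Both methods minimize the nuclear norm plus $\lambda$ times the $\ell_1$-norm of the residual. Each pattern has a threshold for $\lambda$. Below it, the error is bounded independently of the corruption values. Above it, a single corruption prevents the recovery of every matrix. We prove that passing from real corruptions to complex, pure quaternion, or general quaternion corruptions never raises this threshold, and lowers it by a factor of at most $\pi/2$, $2$, or $3\pi/4$, respectively. Large, specially designed patterns show that all three constants are best possible. The proof rests on a dimension-free inequality for correlated Gaussian vectors with a random phase. As an application, we construct a damaged, incoherent rank-one image that channelwise completion recovers exactly for a suitable $\lambda$, but that the quaternion model recovers for no $\lambda$.

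**KEYWORDS**

color images, convex optimization, matrix recovery, null space property, quaternion, sharp constants

## 1 | INTRODUCTION

A low-rank matrix can often be reconstructed after some entries are lost and others are grossly corrupted. For real matrices, a convex program combining the nuclear norm and the $\ell_1$-norm does this under incoherence assumptions. Guarantees are known for random damage [1] and for sufficiently sparse deterministic damage [2, 3].

A color image can be treated by running the real program on each channel. It can also be stored as one pure quaternion matrix. Chan and Yang [4] introduced complex and quaternion versions of principal component pursuit. Jia, Ng, and Song [5] proved exact recovery for robust quaternion matrix completion (QMC), for incoherent matrices with randomly located missing and corrupted entries. Their theorem has the same form as the real one and uses the same parameter $\lambda=1/\sqrt{\rho n}$, where $\rho$ is the sampling ratio and $n$ is the larger dimension. In their experiments, QMC outperforms the channelwise method. Later work has treated dense Gaussian noise under a purity constraint [6] and nonconvex penalties [7].

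These results suggest that the extension in [5] might be improved to a general principle: every pattern of damage tolerated by the real program is also tolerated by the quaternion program. For sparse vectors, such a principle is true. Foucart and Gribonval [8] showed that the real and complex null space properties of a real matrix coincide, and Lai and Liu [9] extended this to jointly sparse vectors. Van den Berg and Friedlander [10] showed that joint recovery cannot beat channelwise recovery uniformly on a support, although either can win on individual signals.

In this paper, we show that the principle fails for robust matrix completion, and we determine exactly how much is lost. Our contributions are the following.

(i) For every pattern, the threshold for $\lambda$ under complex, pure quaternion, or general quaternion corruptions is at most the real threshold. It is at least $2/\pi$, $1/2$, or $4/(3\pi)$ times the real threshold, respectively.

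(ii) None of these constants can be improved. This is the main result. In the complex and general quaternion cases, the examples have no missing entries, so they also apply to robust principal component analysis.

(iii) On some patterns, channelwise completion with the parameter of [5] recovers all sufficiently incoherent color images, whereas one corruption makes QMC fail on all images. On other patterns, no retuning of $\lambda$ lets QMC recover a certain rank-one image that the channelwise method recovers.

Part (i) uses averaging over directions, an idea taken from [8]. For (ii), we follow the practice of building gap examples from geometric graphs and correlated Gaussian vectors [11, 12]. The difficulty is that the real program must withstand every choice of signs on the corrupted set. To our knowledge, neither a gap between these thresholds nor the Gaussian inequality that produces it has appeared before.

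Section 2 fixes the notation. Section 3 states the main theorem, constructs the patterns, and lists the key steps, whose detailed proofs are in the Appendix. Section 4 gives the examples for color images, and Section 5 concludes.

## 2 | PRELIMINARIES

Let $\mathbb Q$ denote the quaternions, with the real inner product $\langle\mathbf p,\mathbf q\rangle=\mathrm{Re}(\mathbf p^*\mathbf q)$. We use the subspaces
$$\mathbb Q_1=\mathbb R,\qquad \mathbb Q_2=\mathbb R+\mathbb R\mathbf i,\qquad \mathbb Q_3=\mathbb R\mathbf i+\mathbb R\mathbf j+\mathbb R\mathbf k,\qquad \mathbb Q_4=\mathbb Q .$$
A color image has entries in $\mathbb Q_3$. Let $\pi_d$ be the orthogonal projection onto $\mathbb Q_d$, applied entrywise to matrices. If $\theta$ is uniform on the unit sphere of $\mathbb Q_d$, then
$$\mathbb E|\langle\theta,\mathbf q\rangle|=c_d|\pi_d\mathbf q|,\qquad c_2=\frac2\pi,\quad c_3=\frac12,\quad c_4=\frac4{3\pi}.\tag{1}$$

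For matrices, $\langle\mathbf A,\mathbf B\rangle=\mathrm{Re}\,\mathrm{Tr}(\mathbf A^*\mathbf B)$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the sum and the maximum of the moduli of the entries. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$, and $\|\cdot\|_*$.

For a unit quaternion $\theta$, let $H_\theta$ be the real matrix $[\langle\theta,\mathbf H_{ij}\rangle]$. Multiplication by a unit quaternion preserves singular values. Since $2\pi_2\mathbf H=\mathbf H-\mathbf{iHi}$ and $4\pi_1\mathbf H=\mathbf H-\mathbf{iHi}-\mathbf{jHj}-\mathbf{kHk}$, we have (see also [6])
$$\|\pi_2\mathbf H\|_*\le\|\mathbf H\|_*,\qquad \|H_\theta\|_*\le\|\mathbf H\|_*.\tag{2}$$

Let $\mathbf L_0=\mathbf U\Sigma\mathbf V^*$ be a compact singular value decomposition of rank $r$. The subgradient formula [5, Lemma 3] gives
$$\|\mathbf L_0+\mathbf H\|_*\ge\|\mathbf L_0\|_*+\langle\mathbf{UV}^*,\mathbf H\rangle+\|\mathbf H^\perp\|_*,\qquad \mathbf H^\perp=(\mathbf I-\mathbf{UU}^*)\mathbf H(\mathbf I-\mathbf{VV}^*).\tag{3}$$
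An $n\times n$ matrix is *$\mu$-incoherent* if all rows of $\mathbf U$ and $\mathbf V$ have squared length at most $\mu r/n$.

We also need two facts about the standard Gaussian measure [13, Chapter 11]. Let $F$ be square integrable, with values in a Euclidean space whose norm is $|\cdot|$. Let $F=\sum_{l\ge0}F_l$ be its orthogonal Hermite expansion. For $0\le s\le1$ and a standard Gaussian vector $z$,
$$T_sF(u):=\mathbb E F\big(su+\sqrt{1-s^2}\,z\big)=\sum_l s^lF_l(u).\tag{4}$$
Nelson's hypercontractive inequality, applied to $|F|$, gives
$$\|T_sF\|_{L^p}\le\|F\|_{L^2}\qquad\text{if } p\ge2 \text{ and } s^2(p-1)\le1.\tag{5}$$

## 3 | ROBUST QMC ON ARBITRARY PATTERNS

A *pattern* consists of two disjoint sets of positions in an $n_1\times n_2$ matrix: the clean set $\Gamma$ and the corrupted set $\Omega'$. Entries outside $\Omega=\Gamma\cup\Omega'$ are missing. A *$d$-corruption* is a matrix $\mathbf S_0$ supported on $\Omega'$ with entries in $\mathbb Q_d$.

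Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. Given $\mathbf X=\mathcal P_\Omega(\mathbf L_0+\mathbf S_0)$, the model of [5], with the sparse variable eliminated, is
$$\min_{\mathbf L\in\mathbb Q^{n_1\times n_2}}\ \Phi(\mathbf L)=\|\mathbf L\|_*+\lambda\|\mathcal P_\Omega(\mathbf X-\mathbf L)\|_1,\qquad\lambda>0.\tag{6}$$
The *real program* is (6) with real data and real $L$. The *channelwise method*, called RMC2 in [5], applies the real program to each color channel.

**Definition 1.** For a given pattern, set
$$\psi_d(\mathbf H)=\|\pi_d\mathcal P_{\Omega'}\mathbf H\|_1-\|\mathcal P_\Gamma\mathbf H\|_1,\qquad \kappa_d=\max_{\|\mathbf H\|_*\le1}\psi_d(\mathbf H).$$

By (2) and $\psi_1(\mathbf H)\le\psi_1(\pi_1\mathbf H)$, the maximum defining $\kappa_1$ is attained at a real matrix. Appending clean rows and columns does not change $\kappa_d$. Indeed, setting these rows and columns of $\mathbf H$ to zero cannot decrease $\psi_d$ or increase the nuclear norm.

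The next proposition, proved in Appendix A.1, identifies $1/\kappa_d$ as the threshold for $\lambda$.

**Proposition 1.**

*(a) If $\lambda\kappa_d<1$, then for every $\mathbf L_0$ and every $d$-corruption, each minimizer of (6) satisfies*
$$\|\hat{\mathbf L}-\mathbf L_0\|_*\le \frac{2\|\mathbf L_0\|_*}{1-\lambda\kappa_d}.$$

*(b) There is a $d$-corruption $\mathbf S_1$, depending only on the pattern and $d$, with the following property. If $\lambda\kappa_d>1$ and $\mathbf S_0=\tau\mathbf S_1$ with $\tau>0$, then, whatever $\mathbf L_0$ is, it does not minimize (6). Moreover, $\|\hat{\mathbf L}-\mathbf L_0\|_1\to\infty$ as $\tau\to\infty$.*

*(c) Suppose that $n_1=n_2$ and all missing and corrupted entries lie in a square $K\times K$. Let $\nu$ be the maximum, over all $j$, of the sums $\sum_{i\in K}|(\mathbf{UU}^*)_{ij}|$ and $\sum_{i\in K}|(\mathbf{VV}^*)_{ij}|$. If*
$$\max\{\lambda\kappa_d,\ \|\mathbf{UV}^*\|_\infty/\lambda\}<1-8\nu,$$
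*then $\mathbf L_0$ is the unique minimizer of (6) for every $d$-corruption.*

*With $d=1$, these statements also hold for the real program.*

For a $\mu$-incoherent $n\times n$ matrix, the Cauchy–Schwarz inequality gives
$$\nu\le|K|\mu r/n,\qquad \|\mathbf{UV}^*\|_\infty\le\mu r/n.\tag{7}$$
Thus, for localized damage and sufficiently incoherent matrices, $1/\kappa_d$ is also the upper threshold for exact recovery, up to the factor $1-8\nu$.

We now state the main theorem.

**Theorem 1.** *Let $d\in\{2,3,4\}$.*

*(a) Every pattern satisfies $\kappa_1\le\kappa_d\le\kappa_1/c_d$.*

*(b) For every $\varepsilon\in(0,1)$, there is $b>0$ such that, for all sufficiently large $m$, some $m\times m$ pattern satisfies*
$$\kappa_1\le(c_d+\varepsilon)bm,\qquad\kappa_d\ge(1-\varepsilon)bm.$$
*For $d=2$ and $d=4$, the pattern can be chosen without missing entries.*

*Consequently, over all patterns with $\kappa_1>0$,*
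$$\sup\frac{\kappa_2}{\kappa_1}=\frac\pi2,\qquad\sup\frac{\kappa_3}{\kappa_1}=2,\qquad\sup\frac{\kappa_4}{\kappa_1}=\frac{3\pi}4.$$

### 3.1 | The proof of Theorem 1(a)

If $H$ is real and $\theta\in\mathbb Q_d$ is a unit, then $\psi_d(H\theta)=\psi_1(H)$ and $\|H\theta\|_*=\|H\|_*$. Hence $\kappa_1\le\kappa_d$. Conversely, (1) and (2) give
$$c_d\psi_d(\mathbf H)\le c_d\big(\|\pi_d\mathcal P_{\Omega'}\mathbf H\|_1-\|\pi_d\mathcal P_\Gamma\mathbf H\|_1\big)=\mathbb E\psi_1(H_\theta)\le\kappa_1\mathbb E\|H_\theta\|_*\le\kappa_1\|\mathbf H\|_*.\tag{8}$$
This proves part (a). ∎

### 3.2 | A Gaussian inequality

Identify $\mathbb Q^k$ with $\mathbb R^N$, where $N=4k$. Let $x,z$ be standard Gaussian vectors in $\mathbb R^N$, and let $\theta$ be uniform on the unit sphere of $\mathbb Q_d$, all independent. For $0<t<1$, put
$$y=t\,x\theta+\sqrt{1-t^2}\,z.\tag{9}$$
Right multiplication by $\theta$ is orthogonal, so $y$ is standard Gaussian.

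**Theorem 2.** *For every $\varepsilon\in(0,1)$, there are $t\in(0,1/2]$ and $M>0$ with the following property. For every $k$, and all square integrable maps $f,g$ from $\mathbb R^N$ to a real Euclidean space of any finite dimension,*
$$\mathbb E|\langle f(x),g(y)\rangle|\le(c_d+\varepsilon)\,t\,\|f\|_{L^2}\|g\|_{L^2}+M\,\mathbb E|\langle f(x),g(z)\rangle|.\tag{10}$$

Quaternion inner products behave differently. The kernel $\mathbf h(x,y)=x^*y/N$ satisfies
$$\mathbb E|\pi_d\mathbf h(x,y)|\ge\mathbb E\langle\theta,\mathbf h(x,y)\rangle=t,\qquad\mathbb E|\mathbf h(x,z)|^2=4/N.\tag{11}$$
So it has size $t$ on correlated pairs and is nearly zero on independent pairs when $N$ is large. By Theorem 2, a normalized real kernel that is nearly zero on independent pairs has size at most about $c_dt$ on correlated pairs.

### 3.3 | The sampling scheme

We now deduce Theorem 1(b) from Theorem 2. Corrupted positions will be sampled from correlated pairs, and clean positions from independent pairs.

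Take $t$ and $M$ from Theorem 2, and fix $k$ with $2M/\sqrt N\le\varepsilon t$. The law of $(x,y)$ has a density with respect to the law of $(x,z)$. Let $\varphi$ be the minimum of this density and a constant $\Lambda\ge M$. By (11) and monotone convergence, we can choose $\Lambda$ so large that
$$\mathbb E\big[\varphi(x,z)|\pi_d\mathbf h(x,z)|-M|\mathbf h(x,z)|\big]\ge(1-2\varepsilon)t.\tag{12}$$
Set $b=t/(2\Lambda)$.

Divide each coordinate axis into $\ell$ intervals of equal Gaussian measure. This divides $\mathbb R^N$ into $m=\ell^N$ cells $D_1,\dots,D_m$ of measure $1/m$. Let $\varphi_{ij}$ be the Gaussian average of $\varphi$ over $D_i\times D_j$. Assign the positions independently, with
$$\mathrm{Prob}\big((i,j)\in\Omega'\big)=\frac{\varphi_{ij}}{2\Lambda},\qquad\mathrm{Prob}\big((i,j)\in\Gamma\big)=\frac M{2\Lambda}.$$
If $d=3$, the remaining positions are missing. If $d=2$ or $4$, each remaining position is added to $\Omega'$ or $\Gamma$ by a fair coin. In all cases, the matrix $w=1_{\Omega'}-1_\Gamma$ has independent entries with
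$$\mathbb Ew_{ij}=\frac{\varphi_{ij}-M}{2\Lambda}.$$

**Upper bound for $\kappa_1$.** Let $H$ be real with $\|H\|_*\le1$. Its singular value decomposition gives $H_{ij}=\langle f_i,g_j\rangle$ with $\sum|f_i|^2\le1$ and $\sum|g_j|^2\le1$. Apply (10) to the functions equal to $f_i$ and $g_i$ on $D_i$. Their $L^2$-norms are at most $m^{-1/2}$, and $\varphi$ is at most the true density. Hence
$$\sum_{i,j}(\mathbb Ew_{ij})|H_{ij}|\le(c_d+\varepsilon)bm.\tag{13}$$

Let $\sigma=[\sigma_{ij}]$ have independent uniform signs. The contraction principle [14, Theorem 4.12] states that
$$\mathbb E\sup_H\Big|\sum\sigma_{ij}\phi_{ij}(H_{ij})\Big|\le2\,\mathbb E\sup_H\Big|\sum\sigma_{ij}H_{ij}\Big|$$
for any bounded set of real matrices $H$ and any 1-Lipschitz functions $\phi_{ij}$ vanishing at zero. We symmetrize and apply it, conditionally on $w$, with $\phi_{ij}(a)=w_{ij}|a|$. This gives
$$\mathbb E\sup_{\|H\|_*\le1}\Big|\sum(w_{ij}-\mathbb Ew_{ij})|H_{ij}|\Big|\le4\,\mathbb E\|\sigma\|=O(\sqrt m),$$
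where the last step is the standard norm bound for a random sign matrix [15, Section 4.4]. Since $\psi_1(H)=\sum w_{ij}|H_{ij}|$, Markov's inequality and (13) give $\kappa_1\le(c_d+2\varepsilon)bm$ with probability tending to one as $\ell\to\infty$.

**Lower bound for $\kappa_d$.** Let $x_i=\mathbb E[x\mid x\in D_i]$ and $\mathbf H_{ij}=\mathbf h(x_i,x_j)$. This is a Gram matrix, so
$$\|\mathbf H\|_*=\sum_i|x_i|^2/N\le m.$$
As $\ell\to\infty$, the step function with values $x_i$ converges to $x$ in $L^2$. The step function with values $\mathbf H_{ij}$ therefore converges to $\mathbf h$ in $L^1$ of the product measure. Since $\varphi$ is bounded, (12) yields
$$\frac1{2\Lambda}\sum_{i,j}\big(\varphi_{ij}|\pi_d\mathbf H_{ij}|-M|\mathbf H_{ij}|\big)\ge(1-2\varepsilon-o(1))bm^2.\tag{14}$$

Put $\mathbf H'=\mathbf H$ if $d=3$, and $\mathbf H'=\pi_d\mathbf H$ otherwise. By (2), $\|\mathbf H'\|_*\le m$. For $d=3$, the left side of (14) equals $\mathbb E\psi_3(\mathbf H')$. For $d=2,4$, we have $\psi_d(\mathbf H')=\sum w_{ij}|\mathbf H'_{ij}|$, and its mean is at least the left side of (14).

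In each case, the variance of $\psi_d(\mathbf H')$ is at most $\|\mathbf H'\|_F^2\le m^2$. By Chebyshev's inequality, $\kappa_d\ge(1-3\varepsilon)bm$ with probability tending to one.

Thus both bounds hold for some pattern whenever $m=\ell^N$ is large. Since $(\ell+1)^N/\ell^N\to1$, appending clean rows and columns gives every large $m$, with $1-4\varepsilon$ in place of $1-3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ proves Theorem 1(b). ∎

### 3.4 | The key steps

It remains to prove Theorem 2. The essential case is that of an even function $g$ that is spread over many directions:
$$\|f\|_{L^2}\le1,\quad\|g\|_{L^2}\le1,\quad|g|\le R,\quad g(-u)=g(u),\quad\mathbb E\,gg^T\preceq\eta I.\tag{15}$$
Fix $R\ge1$, $\delta\in(0,1)$, and $t=J^{-1/2}$ with an integer $J\ge4$. In this subsection and in Appendices A.2 and A.3, $o(1)$ tends to zero as $\eta\to0$. It may depend on $R,\delta,t$, but it is uniform in $f$, $g$, and the dimensions.

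Write $f=|f|\hat f$ with $|\hat f|=1$. Define
$$G=gg^T/|g|,$$
with $G=0$ where $g=0$. For such matrix-valued functions, $|\cdot|$ is the Frobenius norm, so $\|G\|_{L^2}\le1$.

Let $G_2$ be the second Hermite component of $G$. Let $P(u)$ be the spectral projection of $G_2(u)$ for the eigenvalues of modulus greater than $\delta$. Finally, let $v$ be a further standard Gaussian vector, independent of $x,z,\theta$.

The first step replaces $\hat f(x)$ by a vector that lies in the range of $P(v)$ and depends *linearly* on the phase $\theta$.

**Lemma 1.** *Under (15), there is a real-linear map $W=W(x,v)$ from $\mathbb Q_d$ to the range of $P(v)$ such that $\|W\|\le1$ and*
$$\Big\|G_2\Big(\frac{x\theta+v}{\sqrt2}\Big)\big(\hat f(x)-W\theta\big)\Big\|_{L^2}\le2\delta+o(1).$$

The second step bounds the part of $g$ in this range.

**Lemma 2.** *Under (15), $\mathbb E\big|P(v)g(tv+\sqrt{1-t^2}\,z)\big|^2\le t^2+o(1)$.*

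The third step shows that a weak correlation has little effect on absolute moments, simultaneously in all directions.

**Lemma 3.** *There is a nondecreasing function $\omega$ on $[0,1]$, independent of all dimensions and tending to zero at zero, with the following property. If $F$ is square integrable and $F^e=|\langle e,F\rangle|$, then*
$$\Big\|\sup_{|e|\le1}|T_sF^e-\mathbb EF^e|\Big\|_{L^2}\le\omega(s)\|F\|_{L^2}.$$

Together, these steps allow us to average over $\theta$ by (1), which produces the constant $c_d$.

**Lemma 4.** *Under (15),*
$$\mathbb E|\langle f(x),g(y)\rangle|\le t\big(c_d+\omega(2t)+\sqrt{8\delta+16t^2}\big)+o(1).$$

The lemmas are proved in Appendices A.2 and A.3. Appendix A.4 removes assumption (15).

## 4 | EXAMPLES FOR COLOR IMAGES

### 4.1 | Exact recovery

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is $c>0$ such that the following statements hold for all sufficiently large $n$.*

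*(a) There is an $n\times n$ pattern whose missing and corrupted pixels lie in a square of side at most $\sqrt n/c$ and which has the following two properties, where $\rho=|\Omega|/n^2$.*

- *With $\lambda=1/\sqrt{\rho n}$, the channelwise method exactly recovers, from every 3-corruption, every color image whose channels are $\mu$-incoherent of rank $r$ with $\mu r\le c\sqrt n$.*
- *For one fixed 3-corruption, (6) recovers no image for any $\lambda\ge(\frac12+\varepsilon)/\sqrt{\rho n}$.*

*(b) There are an $n\times n$ pattern and a rank-one, $(1/c)$-incoherent gray image with the following two properties.*

- *For a suitable $\lambda$, the channelwise method recovers the image from every 3-corruption.*
- *For one fixed 3-corruption, (6) fails to recover it for every $\lambda>0$.*

*Proof.* (a) Apply Theorem 1(b) with $d=3$ and $\varepsilon_1=\varepsilon/8$. Take $m=\lfloor(2-6\varepsilon_1)\sqrt n/b\rfloor$ and append clean rows and columns to reach size $n$. Then $\rho=1-O(1/n)$, and for large $n$,
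$$\kappa_1/\sqrt{\rho n}\le1-\varepsilon_1,\qquad\kappa_3\ge(2-\varepsilon)\sqrt n.$$
By (7), each channel has $\nu\le2c/b$ and $\|UV^T\|_\infty/\lambda\le c$. For small $c$, Proposition 1(c) applies to each channel. Since $(\frac12+\varepsilon)(2-\varepsilon)>1$, Proposition 1(b) gives the second property.

(b) Apply Theorem 1(b) with $d=3$, accuracy $1/10$, and $m=\lfloor n/2\rfloor$, and extend the pattern to size $n$ as before. For $s=\lceil3bm/4\rceil$ and large $n$,
$$\kappa_1<s<\kappa_3\le m.$$
The last inequality holds because $\|\mathbf H\|_1\le m\|\mathbf H\|_*$ for $m\times m$ matrices.

Choose a set $K'$ of $s$ indices disjoint from the damaged rows and columns, and put
$$\mathbf L_0=1_{K'}1_{K'}^T(\mathbf i+\mathbf j+\mathbf k).$$
This image has rank one and incoherence $n/s=O(1)$. Each channel has $\nu=0$ and $\|UV^T\|_\infty=1/s$. By Proposition 1(c), the channelwise method succeeds whenever $1/s<\lambda<1/\kappa_1$.

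Now take $\mathbf S_0=\mathbf S_1$ from Proposition 1(b). If $\lambda\ge1/s$, then $\lambda\kappa_3>1$ and recovery fails. If $\lambda<1/s$, then
$$\Phi(0)-\Phi(\mathbf L_0)=\sqrt3(\lambda s^2-s)<0,$$
and recovery fails again. ∎

### 4.2 | The comparison

Inequality (8) remains valid if the quaternion nuclear norm is replaced by any norm that dominates $\|H_\theta\|_*$ for every unit $\theta$. Theorem 1(b) therefore shows that the quaternion nuclear norm has the largest worst-case loss in this entire class.

Other norms lose much less. Consider pure matrices, with the same pixelwise $\ell_1$-norm, but with the nuclear norm of the unfolding $[H_1,H_2,H_3]$ as the regularizer. Write $H_l=AB_l^T$, where $\|A\|_F^2$ and $\sum_l\|B_l\|_F^2$ both equal this norm. Then
$$\mathbb E\|H_\theta\|_*\le\|A\|_F\Big(\mathbb E\Big\|\sum_l\theta_lB_l\Big\|_F^2\Big)^{1/2}=\frac1{\sqrt3}\,\big\|[H_1,H_2,H_3]\big\|_*.$$
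By (8), this model loses a factor of at most $2/\sqrt3\approx1.15$, compared with $2$ for (6). The two regularizers agree on gray images, so the difference is not due to normalization.

## 5 | CONCLUSION

We have determined how far the passage from real to quaternion robust completion extends to arbitrary patterns. The threshold for $\lambda$ can drop by a factor approaching $2$ for color corruptions and $3\pi/4$ for general quaternion corruptions, and by no more.

The extremal patterns are large and are not uniformly random. They do not conflict with the probabilistic theorem or the experiments in [5], and we make no claim about typical natural images.

The constant $2$ concerns (6) as posed in [5], where $\mathbf L$ may have a real part. If $\mathbf L$ is required to be pure, as in [6], the constant lies between $\pi/2$ and $2$. The upper bound is (8). The lower bound follows by multiplying the complex matrix $\mathbf H'$ of Section 3.3 by $\mathbf j$. We leave its exact value open.

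## APPENDIX

### A.1 | Proof of Proposition 1

For $\mathbf s\in\mathbb Q_d$, we have $|\mathbf s-\mathbf q|\ge|\mathbf s|-|\pi_d\mathbf q|$. Hence
$$\Phi(\mathbf L_0+\mathbf H)-\Phi(\mathbf L_0)\ge\|\mathbf L_0+\mathbf H\|_*-\|\mathbf L_0\|_*-\lambda\psi_d(\mathbf H).\tag{A1}$$

(a) Take $\mathbf H=\hat{\mathbf L}-\mathbf L_0$. The left side of (A1) is nonpositive, and the right side is at least $(1-\lambda\kappa_d)\|\mathbf H\|_*-2\|\mathbf L_0\|_*$.

(b) Let $\mathbf H$ attain $\kappa_d$, with $\mathbf H$ real if $d=1$. On $\Omega'$, let $\mathbf S_1$ equal $\pi_d\mathbf H$ where this is nonzero, and any nonzero element of $\mathbb Q_d$ elsewhere. At each position of $\Omega'$, the derivative of $|\tau(\mathbf S_1)_{ij}-s\mathbf H_{ij}|$ at $s=0$ is $-|\pi_d\mathbf H_{ij}|$. The directional derivative of $\Phi$ at $\mathbf L_0$ along $\mathbf H$ is therefore at most $1-\lambda\kappa_d<0$.

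The same calculation gives $s,a>0$ with
$$\|s\mathbf H\|_*+\lambda\|\mathcal P_\Omega(\mathbf S_1-s\mathbf H)\|_1=\lambda\|\mathbf S_1\|_1-a.$$
It follows that
$$\lambda\tau\|\mathbf S_1\|_1-\lambda\|\hat{\mathbf L}-\mathbf L_0\|_1\le\Phi(\hat{\mathbf L})\le\Phi(\mathbf L_0+\tau s\mathbf H)\le\|\mathbf L_0\|_*+\lambda\tau\|\mathbf S_1\|_1-a\tau.$$
Thus the error tends to infinity with $\tau$.

(c) The hypothesis implies $\nu<1/8$. A subscript $K$ denotes the $K\times K$ block, extended by zeros when necessary. Given $\mathbf H$, put
$$\mathbf O=\mathbf H-\mathbf H_K,\qquad\mathbf B_1=\mathbf I-(\mathbf{UU}^*)_K,\qquad\mathbf B_2=\mathbf I-(\mathbf{VV}^*)_K.$$
Expanding the definition in (3) and using $\mathbf O_K=0$ gives
$$(\mathbf H^\perp)_K=\mathbf B_1\mathbf H_K\mathbf B_2+(\mathbf O^\perp)_K,\qquad\|(\mathbf O^\perp)_K\|_1\le(2\nu+\nu^2)\|\mathbf O\|_1.$$

The Hermitian matrices $(\mathbf{UU}^*)_K$ and $(\mathbf{VV}^*)_K$ have absolute row and column sums at most $\nu$, and hence spectral norms at most $\nu$. By the Neumann series, the map $\mathbf Z\mapsto\mathbf B_1^{-1}\mathbf Z\mathbf B_2^{-1}$ has norm at most $(1-\nu)^{-2}$ for both $\|\cdot\|_1$ and $\|\cdot\|_*$. So $\mathbf H_K=\mathbf Z_1+\mathbf Z_2$, where both terms are supported on $K\times K$ and
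$$\|\mathbf Z_1\|_*\le(1-\nu)^{-2}\|\mathbf H^\perp\|_*,\qquad\|\mathbf Z_2\|_1\le3\nu\|\mathbf O\|_1.\tag{A2}$$

The function $\psi_d$ is 1-Lipschitz for $\|\cdot\|_1$, and $\mathbf O$ is supported on $\Gamma$. Also, $\|(\mathbf{UV}^*)_K\|\le\nu$, because the rows of $\mathbf U$ and of $\mathbf V$ indexed by $K$ form matrices of norm at most $\sqrt\nu$. Therefore
$$\psi_d(\mathbf H)\le\kappa_d\|\mathbf Z_1\|_*-(1-3\nu)\|\mathbf O\|_1,$$
$$|\langle\mathbf{UV}^*,\mathbf H\rangle|\le\nu\|\mathbf Z_1\|_*+(1+3\nu)\|\mathbf{UV}^*\|_\infty\|\mathbf O\|_1.$$
By (3), (A1), and (A2), the difference $\Phi(\mathbf L_0+\mathbf H)-\Phi(\mathbf L_0)$ is at least
$$\Big(1-\frac{\lambda\kappa_d+\nu}{(1-\nu)^2}\Big)\|\mathbf H^\perp\|_*+\big((1-3\nu)\lambda-(1+3\nu)\|\mathbf{UV}^*\|_\infty\big)\|\mathbf O\|_1.$$
Both coefficients are positive by hypothesis. If $\mathbf H^\perp=\mathbf O=0$, then (A2) gives $\mathbf H=0$. This proves uniqueness.

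For $d=1$ and real data, all three arguments apply with real $\mathbf H$. ∎

### A.2 | Proof of Lemmas 1, 2, and 3

For a fixed vector $e$, the function $G_2e$ is a Hermite component of $Ge$, and $|Ge|=|\langle g,e\rangle|$. So (15) gives $\mathbb E|G_2e|^2\le\eta|e|^2$. Applying this to each column, we obtain
$$\mathbb E|G_2(v)Y|^2\le\eta\,\mathbb E|Y|^2\tag{A3}$$
for every random vector or matrix $Y$ independent of a standard Gaussian vector $v$.

*Proof of Lemma 1.* The algebra below is an approximate analogue of the structure of maps that preserve orthogonality; compare [16].

Call a random quantity *bounded* if, for each finite $p$, its $L^p$-norm has a bound depending only on $p$ and $\delta$. Call it *negligible* if all these norms are $o(1)$. Write $\approx$ for equality up to a negligible term. A bounded quantity times a negligible one is negligible.

By (4) and (5), $\|G_2\|_{L^p}\le p-1$ for $p\ge2$. Hence the product of two independent copies of $G_2$ is bounded. Its $L^2$-norm is at most $\sqrt\eta$ by (A3), so it is negligible by interpolation.

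*Step 1: algebraic relations.* Write $G_2(u)=B(u,u)-B_0$, where $B_0$ is constant and $B$ is a symmetric real-bilinear map whose values are symmetric matrices. Fix a unit $\theta\in\mathbb Q_d$; all estimates below are uniform in $\theta$. Put $u=x\theta$ and
$$A=G_2(u),\quad A'=G_2(v),\quad C=2B(u,v),\quad Z=A+A',\quad Y=A-A'.$$
For every angle $\alpha$,
$$2G_2(u\cos\alpha+v\sin\alpha)=Z+Y_\alpha,\qquad Y_\alpha=Y\cos2\alpha+C\sin2\alpha.\tag{A4}$$
In particular, all these matrices are bounded.

The Gaussian arguments in (A4) at the angles $\alpha$ and $\alpha+\pi/2$ are independent. Thus $(Z+Y_\alpha)(Z-Y_\alpha)\approx0$. Adding the transposed relation gives $Y_\alpha^2\approx Z^2$. Taking $\alpha=0,\pi/4,\pi/8$ in turn, we find
$$Y^2\approx C^2\approx Z^2,\qquad(Z+C)(Z-C)\approx0,\qquad CZ\approx ZC,\qquad CY\approx-YC.\tag{A5}$$
Since $2A=Z+Y$ and $2A'=Z-Y$, it follows that $CA\approx A'C$.

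If $e$ is a bounded vector depending only on $x$, then $A'e\approx0$ by (A3) and interpolation. Together with $C^2\approx Z^2$, this gives
$$Ze\approx Ae,\qquad|Ce|\approx|Ae|.\tag{A6}$$

*Step 2: definition of $W$.* Let $\chi$ be the continuous function that vanishes on $[-\delta,\delta]$, equals $1/\tau$ for $|\tau|\ge2\delta$, and is linear on the two remaining intervals. It is bounded and Lipschitz, and
$$0\le\tau\chi(\tau)\le1,\qquad|\tau(1-\tau\chi(\tau))|\le2\delta.\tag{A7}$$
Express $C$ in eigenbases of $A'$ and $A$, and compare entries. This gives
$$|\chi(A')C-C\chi(A)|\le\mathrm{Lip}(\chi)\,|A'C-CA|,$$
so $\chi(A')C\approx C\chi(A)$.

Define
$$W_0\mathbf q=2\chi(G_2(v))\,B(x\mathbf q,v)\,\hat f(x),\qquad\mathbf q\in\mathbb Q_d.$$
This map is real-linear, depends only on $(x,v)$, and takes values in the range of $P(v)$.

Put $a=\chi(A)\hat f(x)$. Then $W_0\theta\approx Ca$. By (A6) and (A7), $|Ca|\approx|Aa|\le1$. Thus $(|W_0\theta|-1)_+$ is negligible for each unit $\theta$.

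A finite $\zeta$-net $\mathcal N$ of the unit sphere of $\mathbb Q_d$ satisfies
$$\|W_0\|\le(1-\zeta)^{-1}\max_{\theta\in\mathcal N}|W_0\theta|.$$
Letting first $\eta\to0$ and then $\zeta\to0$ shows that $(\|W_0\|-1)_+$ is negligible. Set $W=W_0/\max\{1,\|W_0\|\}$. Then $\|W\|\le1$ and $W\theta\approx Ca$.

*Step 3: the error.* Put $e_0=\hat f(x)-Aa$. By (A7), $|e_0|\le1$ and $|Ae_0|\le2\delta$. By (A6),
$$\hat f(x)-W\theta\approx e_0+(Z-C)a.$$
Now (A5) gives
$$(Z+C)(\hat f(x)-W\theta)\approx(Z+C)e_0.$$
By (A6), the norm of the last vector is at most $4\delta$ plus a negligible term. Finally, $Z+C=2G_2((x\theta+v)/\sqrt2)$ by (A4). Taking $L^2$-norms and integrating over $\theta$ proves the lemma. ∎

*Proof of Lemma 2.* Let $v_1,\dots,v_J$ be independent standard Gaussian vectors. Put $y'=t\sum_lv_l$ and $P_l=P(v_l)$. Each pair $(v_l,y')$ has the law of $(v,tv+\sqrt{1-t^2}z)$, so
$$J\,\mathbb E|P_1g(y')|^2=\mathbb E\Big\langle g(y'),\sum_lP_l\,g(y')\Big\rangle.$$
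The spectral norm of $\sum_lP_l$ equals that of the block Gram matrix $[P_lP_{l'}]$. Hence
$$\Big\|\sum_lP_l\Big\|\le1+\sum_{l\ne l'}\|P_lP_{l'}\|\le1+\delta^{-2}\sum_{l\ne l'}|G_2(v_l)G_2(v_{l'})|.$$
By (15) and (A3),
$$J\,\mathbb E|P_1g(y')|^2\le1+R^2J^2\delta^{-2}\sqrt\eta.$$
Since $J=t^{-2}$, the lemma follows. ∎

*Proof of Lemma 3.* Let a polynomial $\sum_la_l\tau^l$ approximate $|\tau|$ within $\zeta$ on $[-1,1]$. Put $F^{(l)}=|F|\,(F/|F|)^{\otimes l}$, with value zero where $F=0$. Then $\|F^{(l)}\|_{L^2}=\|F\|_{L^2}$, and for $|e|\le1$,
$$\Big|F^e-\sum_la_l\langle e^{\otimes l},F^{(l)}\rangle\Big|\le\zeta|F|.$$
Therefore
$$\sup_{|e|\le1}|T_sF^e-\mathbb EF^e|\le\sum_l|a_l|\,|T_sF^{(l)}-\mathbb EF^{(l)}|+\zeta\big(T_s|F|+\mathbb E|F|\big).$$
By (4), the right side has $L^2$-norm at most $(s\sum_l|a_l|+2\zeta)\|F\|_{L^2}$.

Define $\omega(s)$ as the infimum of $s\sum_l|a_l|+2\zeta$ over all such polynomials and errors. This function is nondecreasing. It tends to zero as $s\to0$ by the Weierstrass approximation theorem. ∎

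### A.3 | Proof of Lemma 4

Without changing the law of $(x,y)$, write
$$y=t(x\theta+v)+\sqrt{1-2t^2}\,z.$$
Take $W$ from Lemma 1 and put $e=\hat f(x)-W\theta$, so that $|e|\le2$. The expectation to be bounded is at most $I_1+I_2$, where
$$I_1=\mathbb E\,|f(x)|\,|\langle e,g(y)\rangle|,\qquad I_2=\mathbb E\,|f(x)|\,|\langle W\theta,g(y)\rangle|.$$

*The term $I_1$.* Put $s=\sqrt2\,t$ and $u'=(x\theta+v)/\sqrt2$. Since $\langle e,g\rangle^2=|g|\langle e,Ge\rangle$, the Cauchy–Schwarz inequality in $z$ gives
$$\big(\mathbb E_z|\langle e,g(y)\rangle|\big)^2\le T_s|g|(u')\,\langle e,T_sG(u')e\rangle.$$
Two further applications of Cauchy–Schwarz, with $\|f\|_{L^2}\le1$ and $\|T_s|g|\|_{L^2}\le1$, yield
$$I_1^2\le\|\langle e,T_sG(u')e\rangle\|_{L^2}.$$

The function $G$ is even, so its odd Hermite components vanish. Its constant component satisfies
$$|G_0|^2=\mathbb E\langle G(v),G(z)\rangle\le\mathbb E|\langle g(v),g(z)\rangle|\le\sqrt\eta.$$
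Thus (4) gives $\|T_sG-s^2G_2\|_{L^2}\le\eta^{1/4}+s^4$. By Lemma 1 and $|e|\le2$,
$$I_1^2\le2s^2(2\delta+o(1))+4(\eta^{1/4}+s^4)=t^2(8\delta+16t^2)+o(1).\tag{A8}$$

*The term $I_2$.* For fixed $v$, define
$$F_v(z')=P(v)g\big(tv+\sqrt{1-t^2}\,z'\big),\qquad\beta(v)=\|F_v\|_{L^2}.$$
Lemma 2 gives $\|\beta\|_{L^2}\le t+o(1)$. Put $s'=t/\sqrt{1-t^2}\le2t$. Since $W\theta$ lies in the range of $P(v)$,
$$\langle W\theta,g(y)\rangle=\big\langle W\theta,F_v(s'x\theta+\sqrt{1-s'^2}\,z)\big\rangle.$$

Let $\Delta_v$ be the supremum in Lemma 3 for $F_v$ and $s'$. Because $|W\theta|\le1$,
$$\mathbb E_z|\langle W\theta,g(y)\rangle|\le\mathbb E_z|\langle W\theta,F_v(z)\rangle|+\Delta_v(x\theta).$$
Neither $W$ nor $F_v(z)$ depends on $\theta$. By (1), the average over $\theta$ of the first term on the right equals
$$c_d\,\mathbb E_z|W^TF_v(z)|\le c_d\beta(v).$$
The vector $x\theta$ is standard Gaussian and independent of $v$. Hence Lemma 3 gives
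$$\|\Delta_v(x\theta)\|_{L^2}\le\omega(2t)\|\beta\|_{L^2}.$$
Multiplying by $|f(x)|$ and applying Cauchy–Schwarz, we obtain
$$I_2\le(c_d+\omega(2t))\,t+o(1).$$
Together with (A8), this proves the lemma. ∎

### A.4 | Proof of Theorem 2

Choose the constants in the following order.

1. Choose $\delta$ and $t=J^{-1/2}\le1/2$ with $\omega(2t)+\sqrt{8\delta+16t^2}\le\varepsilon/4$.
2. Choose $R\ge1$ with $2R^{-1/2}\le\varepsilon t/4$.
3. Choose $\eta>0$ so that the term $o(1)$ in Lemma 4 is at most $\varepsilon t/4$.
4. Put $M=R^2/(\eta\varepsilon t)$.

None of these choices depends on the dimensions.

*Reduction to even $g$.* Let $g_\pm(u)=g(\pm\,\mathrm{sgn}(u_1)u)$, where $u_1$ is the first real coordinate. Both functions are even. The laws of $(x,y)$ and $(x,z)$ are invariant under a sign change of the second vector. Hence each expectation in (10) is the average of the corresponding expectations for $g_+$ and $g_-$. Also,
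$$\|g_+\|_{L^2}+\|g_-\|_{L^2}\le2\|g\|_{L^2}.$$
We may therefore assume that $g$ is even. By homogeneity, we may also assume $\|f\|_{L^2}=\|g\|_{L^2}=1$.

*Truncation.* Put $\tilde f=f1_{\{|f|\le R\}}$ and $\tilde g=g1_{\{|g|\le R\}}$. Hölder's and Markov's inequalities give $\|f-\tilde f\|_{L^{4/3}}\le R^{-1/2}$, and likewise for $g$.

For fixed $\theta$, the vectors $x\theta$ and $y$ are $t$-correlated standard Gaussians. Since $3t^2\le1$, (5) gives
$$\mathbb E\,|(f-\tilde f)(x)|\,|g(y)|\le\|f-\tilde f\|_{L^{4/3}}\,\big\|T_t|g|\big\|_{L^4}\le R^{-1/2}.$$
The same argument applies to $g-\tilde g$. Thus the truncation changes the left side of (10) by at most $\varepsilon t/4$.

*Removal of the large directions.* Let $\Pi$ be the spectral projection of $\mathbb E\tilde g\tilde g^T$ for the eigenvalues greater than $\eta$. The functions $\tilde f$ and $(I-\Pi)\tilde g$ satisfy (15), so Lemma 4 gives
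$$\mathbb E|\langle\tilde f(x),(I-\Pi)\tilde g(y)\rangle|\le(c_d+\varepsilon/2)t.$$

Put $I_0=\mathbb E|\langle f(x),g(z)\rangle|$. By independence of $x$ and $z$,
$$\eta\|\Pi\tilde f\|_{L^2}^2\le\mathbb E\langle\tilde f(x),\tilde g(z)\rangle^2\le R^2I_0.$$
Consequently,
$$\mathbb E|\langle\tilde f(x),\Pi\tilde g(y)\rangle|\le\|\Pi\tilde f\|_{L^2}\le\sqrt{R^2I_0/\eta}\le\frac{\varepsilon t}4+MI_0.$$
Adding the bounds for the two parts and the truncation error gives (10). This completes the proof of Theorem 2, and hence of Theorem 1. ∎
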